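# Extremal random graph states: a sharp area law and Fuss–Catalan bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a random graph state whose subsystems have dimension $N\to\infty$, the mean entanglement entropy is $X\log N-h+o(1)$, where $X$ is a maximal flow. We determine how large the correction $h$ can be. If no component of the graph is a single loop, then $h\le \frac X4+\frac1{12}\lfloor \frac X3\rfloor\le\frac5{18}X$, and the first bound is attained for every $X\ge2$. For the same graphs the mean purity is at most $3^{X/3}N^{-X}$ in every dimension $N\geq 2$. The entropy bound comes from a comparison theorem for the limit spectra of arbitrary graphs, valid for all Rényi orders between $0$ and $2$. We also show that a network with $M$ minimal cuts has limit moments no smaller than those of the Fuss–Catalan distribution of order $M-1$, and we extend this bound to arbitrary dimension ratios. It follows that Fuss–Catalan distributions of non-integer order cannot be approximated in moments by the limit spectra of graph states.

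## 1 Introduction

A random pure state of two systems of large dimension $N$ has mean entanglement entropy $\log N-\frac12+o(1)$ [1]. In a system with many parts, coupled according to a prescribed pattern, both terms of this formula depend on the pattern.

Collins, Nechita and Życzkowski [2] studied this dependence for *random graph states*, in which the bonds of a graph carry maximally entangled pairs and the vertices carry Haar unitaries. They showed that the moments of a marginal $\rho_S$ are governed by a maximal flow $X$. They constructed graphs whose limit spectra are the Fuss–Catalan distributions $\pi^{(s)}$, $s\in\mathbb N$, classical products of these, and further "exotic" laws. In [3] they proved, for subsystems of equal dimension, the area law

$$\mathbb E H(\rho_S)=X\log N-h+o(1).$$

Later work has mostly concerned the closely related random tensor networks [4, 5, 6]. The second moment gives $h\le\log M$, where $M$ is the number of minimal cuts [4]. Fitter, Loulidi and Nechita [7] and Hu and Nechita [8] showed that the limit moments count order-preserving maps from a partially ordered set to the non-crossing partitions. For series-parallel orders they expressed the limit law through free and classical convolutions. For other orders these works describe the law only by its integer moments, and inequalities between moments do not imply inequalities between von Neumann entropies.

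We ask how far an arbitrary graph can depart from the examples of [2]. The Fuss–Catalan examples turn out to be extremal in two ways.

First, fix the flow and take equal dimensions. A component consisting of one vertex with one loop only reproduces Page's state, so we exclude it. Then

$$\mathbb E H(\rho_S)\ \ge\ X\Big(\log N-\frac5{18}\Big)-o(1).$$

The constant is attained exactly when the limit law is a classical product of $X/3$ copies of $\pi^{(2)}$. Thus no exotic graph loses more entropy per unit of flow than the two-vertex example of [2]. Every other $\pi^{(s)}$, $s\in\mathbb N$, plays the same role for some Rényi entropy. With $\frac13\log3$ in place of $\frac5{18}$, the inequality holds without an error term for all $N\ge2$, however large the graph.

Second, fix the dimensions of the minimal cuts. Then every limit moment is smallest when the cuts are nested, which is the Fuss–Catalan case. This rules out realizing the laws $\pi^{(s)}$ of non-integer order, even approximately in moments and with arbitrary dimension ratios.

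The main step towards the first result is a comparison theorem: deleting relations from the partial order increases $h$. To prove it we represent the limit law in a mixture of free and classical independence [10, 11, 12]. Such mixtures are known to describe random matrices acting on overlapping tensor factors [13]. We write a log-determinant as a minimum, and use the minimizer for one order as a trial point for the other. Evaluating a log-determinant at the solution of a Dyson equation is an established method [16, 17], and a geodesically convex formulation for matrix semicircular elements appears in [18]. We prove the version needed here.

Section 2 describes the model and its partial order, and Section 3 collects the tools from free probability. The two comparison theorems are proved in Section 4 and applied in Section 5. Section 6 lists what remains open.

## 2 Graph states, networks and partial orders

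### 2.1 Marginals and their networks

Let $\Gamma$ be a finite graph, with loops and multiple bonds allowed and with no vertex of degree zero. Each bond $e$ carries a maximally entangled state of two subsystems of dimension $D_e=d_eN$, one at each end. An independent Haar unitary acts on all the subsystems at each vertex. We trace out a set $T$ of subsystems and denote by $\rho_S$ the state of the remaining set $S$. *Equal dimensions* means that all $d_e=1$. Logarithms are natural.

Let $s_v$ and $t_v$ be the numbers of surviving and traced subsystems at $v$. The vertex has type T if $s_v=0$, type S if $t_v=0$, and type R otherwise. An *isolated loop* is a component of $\Gamma$ with one vertex and one bond.

The *network* is the following undirected multigraph. Merge all type T vertices into a source and all type S vertices into a sink. Keep the bonds, discarding those whose ends now coincide. For each traced subsystem at a type R vertex add an edge to the source, and for each surviving one add an edge to the sink. Every edge $e$ inherits a dimension $D_e$.

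A *cut* is a set $J$ of network vertices that contains the sink but not the source. It is *minimal* if the number of edges leaving it takes the least possible value $X$. Write $J_1,\dots,J_M$ for the minimal cuts and $D_j$ for the product of the dimensions of the edges leaving $J_j$. Put

$$D=\min_jD_j,\qquad x_j=D/D_j\in(0,1].$$

The state factors through the edges of each cut, so $\operatorname{rk}\rho_S\le D$.

At each type R vertex choose $\min(s_v,t_v)$ edge-disjoint paths from the source through $v$ to the sink, using the added edges. Call these paths *direct*. Every cut meets each direct path exactly once. By Menger's theorem applied to the remaining edges, we can complete the direct paths to a family of $X$ edge-disjoint simple paths from source to sink. Call the new paths *extra*, and call an edge *unused* if it lies on none of the $X$ paths.

Consider the preorder generated by setting $u\preceq v$ when a path steps from $u$ to $v$, or when an unused edge joins $u$ and $v$. Let $P$ be the poset of its equivalence classes, with the classes of the source and the sink removed. These two classes are distinct, because every edge leaving a minimal cut is used, in the direction of the sink. The minimal cuts correspond bijectively to the up-sets of $P$; see [9, 8], or the case $p=2$ of the proof below.

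### 2.2 The limit distribution

Let $|\sigma|$ be the least number of transpositions with product $\sigma\in\mathcal S_p$, let $\#\sigma=p-|\sigma|$ be its number of cycles, and put $\gamma=(1\,2\cdots p)$. A permutation is *geodesic* if $|\sigma|+|\sigma^{-1}\gamma|=p-1$. Taking cycles identifies the geodesic permutations with the lattice $NC(p)$ of non-crossing partitions. Under this identification, $\sigma\le\sigma'$ means $|\sigma|+|\sigma^{-1}\sigma'|=|\sigma'|$ [19].

Write $\operatorname{Hom}(P,NC(p))$ for the set of order-preserving maps. We view such a map as a labelling $\beta$ of the network, equal to $\mathrm{id}$ on the class of the source and to $\gamma$ on the class of the sink. The following form of the moment formula is essentially contained in [2, 3, 8].

**Proposition 2.1.** *For every $p\ge1$,*

$$m_p:=\lim_{N\to\infty}D^{p-1}\,\mathbb E\operatorname{Tr}\rho_S^p=\sum_{\beta\in\operatorname{Hom}(P,NC(p))}D^{p-1}\prod_{e=uv}D_e^{-|\beta_u^{-1}\beta_v|},\tag{1}$$

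*where the product runs over the edges of the network. The summands do not depend on $N$. For equal dimensions they all equal $1$.*

*Proof.* Let $D_{S_v}$ and $D_{T_v}$ be the total dimensions of the surviving and traced subsystems at $v$. The exact formula [2, Theorem 5.1] reads

$$\mathbb E\operatorname{Tr}\rho_S^p=\sum_\beta\prod_vw_v(\beta_v)\prod_{\text{bonds }e=uv}D_e^{-|\beta_u^{-1}\beta_v|},\tag{2}$$

where $\beta$ assigns a permutation to each vertex of $\Gamma$ and

$$w_v(\beta)=\sum_{\sigma\in\mathcal S_p}D_{S_v}^{\#(\gamma^{-1}\sigma)}D_{T_v}^{\#\sigma}\operatorname{Wg}(D_{S_v}D_{T_v},\sigma^{-1}\beta).$$

The Weingarten function $\operatorname{Wg}(d,\cdot)$ is the convolution inverse of $d^{\#}$. Hence $w_v=\delta_{\mathrm{id}}$ for type T and $w_v=\delta_\gamma$ for type S.

For type R, use $\operatorname{Wg}(d,\sigma)=O(d^{-p-|\sigma|})$ and $\operatorname{Wg}(d,\mathrm{id})\sim d^{-p}$. By the triangle inequality,

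$$\hat w_v(\beta):=D_{S_v}^{|\gamma^{-1}\beta|}D_{T_v}^{|\beta|}w_v(\beta)$$

is bounded. For geodesic $\beta$ it tends to $1$, since only $\sigma=\beta$ saturates both triangle inequalities.

The term indexed by $\beta$ is therefore $O(N^{-F(\beta)})$, where $F(\beta)=\sum_{e=uv}|\beta_u^{-1}\beta_v|$ is summed over the network. Each of the $X$ paths contributes at least $p-1$ to $F$. We have $F=X(p-1)$ exactly when the labels increase in $NC(p)$ along every path and agree across every unused edge. This says that $\beta\in\operatorname{Hom}(P,NC(p))$. ∎

The $m_p$ grow at most exponentially. Hence the mean empirical distribution of the $D$ largest eigenvalues of $D\rho_S$ converges to a compactly supported law $\mu$ of mean one. Integrals of continuous functions of polynomial growth converge as well. Define

$$h_1(\mu)=\int x\log x\,d\mu,\qquad h_\alpha(\mu)=\frac1{\alpha-1}\log\int x^\alpha d\mu\quad(\alpha>0,\ \alpha\ne1).$$

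Then

$$\mathbb EH(\rho_S)=\log D-h_1(\mu)+o(1),\qquad \frac{\log\mathbb E\operatorname{Tr}\rho_S^\alpha}{1-\alpha}=\log D-h_\alpha(\mu)+o(1).$$

For equal dimensions, $D=N^X$ and $\mu$ depends only on $P$. We then write $\mu=\mu_P$. A chain of $s$ elements gives $\pi^{(s)}$. A disjoint union of posets gives the classical multiplicative convolution $\times$ of their laws.

### 2.3 Chains and the maximal flow

Let $\Theta(s_1,\dots,s_k)$ be the graph in which a type T vertex and a type S vertex are joined by $k$ internally disjoint paths, the $j$-th having $s_j$ inner vertices of type R. It is a variant of the cycle graphs of [2]. Its poset is a disjoint union of chains, so for equal dimensions

$$X=\sum_j(s_j+1),\qquad\mu=\pi^{(s_1)}\times\dots\times\pi^{(s_k)}.\tag{3}$$

The next lemma uses a feature special to graph states: every type R vertex carries flow of its own.

**Lemma 2.2.** *If $\Gamma$ has no isolated loop, then $P$ can be partitioned into chains of sizes $s_1,\dots,s_k\ge1$ with $\sum_j(s_j+1)\le X$.*

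*Proof.* Assign each class of $P$ that meets an extra path to one such path. The classes assigned to a given path form a chain. If there are $s$ of them, that path and one direct path from each class account for $s+1$ units of flow.

Make each remaining class a chain of size one. It suffices to show that such a class carries at least two direct paths. If it carried only one, it would consist of a single vertex $v$. Any further network edge at $v$ would be unused, and would put its other end in the same class. So there is no further edge. Then $s_v=t_v=1$ and the two subsystems at $v$ form an isolated loop. ∎

## 3 Tools from free probability

### 3.1 Log-determinants and entropies

For a compactly supported law $\mu$ on $[0,\infty)$ of mean one, put

$$L_\mu(z)=\int\log(1+zx)\,d\mu(x),\qquad z>0.$$

**Lemma 3.1.** *If $L_\mu\ge L_\nu$ on $(0,\infty)$ and $\mu\ne\nu$, then $h_\alpha(\mu)<h_\alpha(\nu)$ for $0<\alpha<2$.*

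*Proof.* Rescaling $z$ gives constants $C_\alpha>0$ such that

$$\begin{aligned}
x^\alpha&=C_\alpha\int_0^\infty\log(1+zx)\,z^{-1-\alpha}dz&&(0<\alpha<1),\\
x\log x&=\int_0^\infty\big(x\log(1+z)-\log(1+zx)\big)\,z^{-2}dz,\\
x^\alpha&=C_\alpha\int_0^\infty\big(zx-\log(1+zx)\big)\,z^{-1-\alpha}dz&&(1<\alpha<2).
\end{aligned}$$

For fixed $x$ each integrand has constant sign, so Fubini's theorem applies when we integrate against $\mu$ and $\nu$. The terms linear in $x$ cancel in the difference. The inequality is strict because the Taylor series of $L_\mu$ determines $\mu$. ∎

### 3.2 An operator attached to a poset

For a finite poset $P$, let $(\mathcal M_P,\tau)$ be the tracial graph product generated by standard circular elements $c_v$, $v\in P$, in which the algebras of distinct incomparable elements commute. For $B\subseteq P$, the elements $c_v$ with $v\in B$ generate a copy of $\mathcal M_B$. Let $E_B$ be the trace-preserving conditional expectation onto it. We use three standard facts.

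1. The trace of a word in the $c_v,c_v^*$ counts the pairings of its letters that match each $c_v$ with a $c_v^*$, and in which two pairs cross only if their labels are distinct and incomparable [10, 11].
2. $E_BE_{B'}=E_{B\cap B'}$. Indeed, $E_B$ fixes the reduced words with all labels in $B$ and annihilates the other reduced words [12].
3. Let $B$ be the set of elements incomparable to $v$. Then $\mathcal M_P$ is the free product of $\mathcal M_{P\setminus v}$ and $\mathcal M_B\bar\otimes W^*(c_v)$, amalgamated over $\mathcal M_B$ [12]. Consequently [14], $c_v$ is an $\mathcal M_{P\setminus v}$-valued circular element with
$$E_{P\setminus v}(c_vyc_v^*)=E_{P\setminus v}(c_v^*yc_v)=E_B(y),\qquad y\in\mathcal M_{P\setminus v}.\tag{4}$$

Choose a linear extension $v_1,\dots,v_n$ of $P$ and set $G_P=c_{v_1}\cdots c_{v_n}$.

**Lemma 3.2.** *For every linear extension, $\tau((G_P^*G_P)^p)=|\operatorname{Hom}(P,NC(p))|$. Thus $G_P^*G_P$ has distribution $\mu_P$.*

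*Proof.* Write the word $(c_{v_n}^*\cdots c_{v_1}^*c_{v_1}\cdots c_{v_n})^p$ around a circle and mark the midpoint of each of its $p$ factors. For fixed $v$, the letters $c_v^*,c_v$ flank the marked points. Their non-crossing pairings are exactly the boundaries of fattened non-crossing partitions $\beta_v$ of the marked points.

If $u<v$, the $u$-letters lie between the $v$-letters and the marked points. A $u$-pair joining the neighbourhoods of points $i$ and $j$ then crosses no $v$-pair exactly when $i$ and $j$ lie in one block of $\beta_v$. So the two pairings do not cross exactly when $\beta_u\le\beta_v$. Fact 1 completes the proof. ∎

We use this lemma to define $\mu_P$ for every finite poset.

### 3.3 A variational formula

Let $(\mathcal M,\tau)$ be a tracial von Neumann algebra, and let $E$ be the trace-preserving conditional expectation onto a subalgebra $\mathcal A$. Let $G\in\mathcal M$ be an $\mathcal A$-valued circular element. For $z>0$ put

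$$a_z=E\big[(1+zGG^*)^{-1}\big],\qquad b_z=E\big[(1+zG^*G)^{-1}\big].$$

The Dyson equation [15] for the semicircular element $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$, evaluated at $iz^{-1/2}$, states that

$$a_z^{-1}=1+zE(Gb_zG^*),\qquad b_z^{-1}=1+zE(G^*a_zG).\tag{5}$$

Let $\varphi(y)=y-1-\log y\ge0$. For positive invertible $a,b\in\mathcal A$ define

$$\Phi_z(a,b)=\tau(\varphi(a))+\tau(\varphi(b))+z\,\tau(aGbG^*).$$

**Lemma 3.3.** $\ \tau\log(1+zG^*G)=\min_{a,b}\Phi_z(a,b)=\Phi_z(a_z,b_z)$.

*Proof.* Any pair $(a,b)$ is the value at $t=1$ of a curve

$$a(t)=a_z^{1/2}e^{t\xi}a_z^{1/2},\qquad b(t)=b_z^{1/2}e^{t\zeta}b_z^{1/2},$$

with $\xi,\zeta\in\mathcal A$ self-adjoint. Put $K=a_z^{1/2}Gb_z^{1/2}$. The Fuglede–Kadison determinant is multiplicative, so up to a constant $\Phi_z(a(t),b(t))$ equals

$$\tau(a_ze^{t\xi})+\tau(b_ze^{t\zeta})-t\,\tau(\xi+\zeta)+z\,\tau(e^{t\xi}Ke^{t\zeta}K^*).$$

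Each nonlinear term is the Laplace transform of a positive measure. For the last term, use the spectral measure at $K$ of the self-adjoint operator $y\mapsto\xi y+y\zeta$ on $L^2(\mathcal M)$. The function is therefore convex in $t$. Its derivative at $0$ vanishes by (5), so $(a_z,b_z)$ is a minimizer.

The minimum $\Psi(z)$ is an infimum of affine functions of $z$, hence concave. By (5), it has the supergradient

$$\tau(a_zGb_zG^*)=\frac{1-\tau(a_z)}z=\frac d{dz}\,\tau\log(1+zG^*G).$$

This is continuous in $z$, so it equals $\Psi'(z)$. Finally, $0\le\Psi(z)\le z\,\tau(GG^*)$ gives $\Psi(0+)=0$. ∎

## 4 Main results: two comparisons with Fuss–Catalan distributions

### 4.1 Deleting relations

Deleting relations from $P$ enlarges $\operatorname{Hom}(P,NC(p))$, and so increases the integer moments. We show that it has the same effect on the Rényi corrections of all orders below two, including the von Neumann correction.

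**Theorem 4.1.** *Let $P\neq Q$ be partial orders on the same finite set, such that every relation of $Q$ holds in $P$. Then $L_{\mu_P}(z)\ge L_{\mu_Q}(z)$ for all $z>0$, and*

$$h_\alpha(\mu_P)<h_\alpha(\mu_Q)\qquad\text{for all }\alpha\in(0,2]\cup\{3,4,\dots\}.$$

*Proof.* Some covering relation $u<v$ of $P$ fails in $Q$, since otherwise transitivity would give $P=Q$. Deleting it leaves a partial order that contains $Q$. By induction we may assume that $P$ and $Q$ differ only in this relation.

Choose a linear extension of $P$ that lists first the elements below $v$ other than $u$, then $u$, then $v$, and then the rest. This is possible because $v$ covers $u$. It is also a linear extension of $Q$.

The two orders agree away from $v$, so $\mathcal M_P$ and $\mathcal M_Q$ contain the same tracial algebra $\mathcal A=\mathcal M_{P\setminus v}$. Put $\mathcal A_0=\mathcal M_{P\setminus\{u,v\}}$. Both $G_P$ and $G_Q$ have the form $Yc_vZ$, with the same $Y\in\mathcal A$ and the same $Z\in\mathcal A_0$. In particular, both are $\mathcal A$-valued circular.

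Let $B$ be the set of elements incomparable to $v$ in $P$. The corresponding set in $Q$ is $B\cup\{u\}$. By (4), the functionals of Lemma 3.3 are

$$\begin{aligned}
\Phi^P_z(a,b)&=\tau(\varphi(a))+\tau(\varphi(b))+z\,\tau\big(Y^*aY\,E_B(ZbZ^*)\big),\\
\Phi^Q_z(a,b)&=\tau(\varphi(a))+\tau(\varphi(b))+z\,\tau\big(Y^*aY\,E_{B\cup\{u\}}(ZbZ^*)\big).
\end{aligned}$$

Let $(a_z,b_z)$ be the minimizer for $P$. Equation (5) gives

$$b_z^{-1}=1+z\,Z^*E_B(Y^*a_zY)\,Z.$$

Since $u\notin B$, it follows that $b_z\in\mathcal A_0$. By Fact 2, the expectations $E_{B\cup\{u\}}$ and $E_B$ agree on $\mathcal A_0$. Hence

$$L_{\mu_Q}(z)\le\Phi^Q_z(a_z,b_z)=\Phi^P_z(a_z,b_z)=L_{\mu_P}(z).$$

Consider the map equal to $\gamma$ on $\{y:y\ge_Qu\}$ and to $\mathrm{id}$ elsewhere. For $p\ge2$ it preserves $Q$ but not $P$. So every moment of $\mu_Q$ of order $p\ge2$ strictly exceeds that of $\mu_P$. This settles the integer orders $\alpha\ge2$, and Lemma 3.1 settles the others. ∎

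### 4.2 Counting minimal cuts

In the second comparison the dimension ratios are arbitrary.

**Theorem 4.2.** *For every marginal of every graph state and every $p\ge1$,*

$$m_p\ \ge\ \frac1p\,[t^{p-1}]\prod_{j=1}^M(1+x_jt)^p.\tag{6}$$

*Equality always holds for $p\le2$. For any given $p\ge3$, equality holds if and only if the minimal cuts are totally ordered by inclusion. In particular, for equal dimensions,*

$$m_p\ge\frac1{(M-1)p+1}\binom{Mp}p,\qquad\max\operatorname{supp}\mu\ge\frac{M^M}{(M-1)^{M-1}}.$$

Here $[t^{p-1}]$ denotes a coefficient. The last two right-hand sides are the $p$-th moment and the upper edge of $\pi^{(M-1)}$.

*Proof.* Consider the factorizations $\gamma=\sigma_1\cdots\sigma_M$ with $\sum_j|\sigma_j|=p-1$. Their partial products are the multichains of $M-1$ elements in $NC(p)$. By Edelman's formula [21], the number of factorizations with prescribed lengths $|\sigma_j|=r_j$ is $\frac1p\prod_j\binom p{r_j}$. So the right side of (6) is the sum of $\prod_jx_j^{|\sigma_j|}$ over all factorizations. We construct a weight-preserving injection of these into the terms of (1).

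*The map.* For $A\subseteq\{1,\dots,M\}$, let $\sigma_A$ be the product of the $\sigma_j$, $j\in A$, in increasing order of $j$. Inserting or deleting a factor $\sigma_j$ multiplies this product by a conjugate of $\sigma_j^{\pm1}$. Therefore

$$|\sigma_A^{-1}\sigma_{A'}|\le\sum_{j\in A\triangle A'}|\sigma_j|.\tag{7}$$

Taking $A'$ empty and then full shows that every $\sigma_A$ is geodesic. For each network vertex put

$$A(v)=\{j:v\in J_j\},\qquad\beta_v=\sigma_{A(v)}.$$

The source receives $\mathrm{id}$ and the sink receives $\gamma$. For an edge $uv$, we have $j\in A(u)\triangle A(v)$ exactly when the edge leaves $J_j$. Summing (7) over the edges gives $F(\beta)\le X(p-1)$.

This is the least possible value of $F$. So $\beta\in\operatorname{Hom}(P,NC(p))$, and (7) is an equality on every edge. The weight of $\beta$ in (1) is then

$$D^{p-1}\prod_jD_j^{-|\sigma_j|}=\prod_jx_j^{|\sigma_j|}.$$

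*Injectivity.* We use the moved spaces $W(\sigma)=\operatorname{Im}(\sigma-1)\subseteq\mathbb R^p$, as in [22]. They satisfy $\dim W(\sigma)=|\sigma|$ and $W(\sigma\sigma')\subseteq W(\sigma)+W(\sigma')$. Since $\sigma_A$ is geodesic, (7) gives $|\sigma_A|=\sum_{j\in A}|\sigma_j|$. Counting dimensions, we obtain

$$W(\sigma_A)=\bigoplus_{j\in A}W(\sigma_j)\qquad\text{for every }A.\tag{8}$$

Put $A_j=\{i:J_i\supseteq J_j\}=\bigcap_{v\in J_j}A(v)$. By (8),

$$W(\sigma_{A_j})=\bigcap_{v\in J_j}W(\beta_v).$$

The moved space determines the partition into cycles, which determines a geodesic permutation. So $\beta$ determines every $\sigma_{A_j}$. The factors of $\sigma_{A_j}$ other than $\sigma_j$ belong to cuts strictly containing $J_j$. Descending induction on $|J_j|$ now recovers all the $\sigma_j$. This proves (6).

*Equality.* Both sides equal $1$ for $p=1$ and $\sum_jx_j$ for $p=2$. If $J_1\supset\dots\supset J_M$, then $P$ is a chain labelled by the partial products, and the map is onto.

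Suppose instead that $J_i,J_j$, with $i<j$, are not nested, and that $p\ge3$. Choose transpositions $\omega,\omega'$ of $\{1,2,3\}$ with $\omega\omega'=(1\,3\,2)$. Label the elements of $P$ by $(1\,2\,3)$ on $J_i\cap J_j$, by $\omega$ on $J_i\setminus J_j$, by $\omega'$ on $J_j\setminus J_i$, and by $\mathrm{id}$ elsewhere. This labelling $\beta$ preserves the order, since both cuts are up-sets.

Assume that $\beta$ comes from a factorization. The label $\omega$ has length one, so it equals a single factor $\sigma_l$. By (8),

$$J_l=\{v:W(\omega)\subseteq W(\beta_v)\}=J_i.$$

Thus $\sigma_i=\omega$, and likewise $\sigma_j=\omega'$. But then $\sigma_{\{i,j\}}=(1\,3\,2)$, which is not geodesic. So $\beta$ is not in the image, and (6) is strict.

For equal dimensions put $x_j=1$. The bound on the support follows by taking $p$-th roots. ∎

## 5 Applications

### 5.1 The sharp area law

Write $\eta_\alpha(m)=h_\alpha(\pi^{(m-1)})$. The Fuss–Catalan moment formula holds for real exponents [20]. Together with the entropy formula of [2], it gives

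$$\eta_\alpha(m)=\frac1{\alpha-1}\log\frac{\Gamma(m\alpha+1)}{\Gamma(\alpha+1)\,\Gamma(m\alpha+2-\alpha)},\qquad\eta_1(m)=\sum_{i=2}^m\frac1i.\tag{9}$$

Suppose that the graph has no isolated loop. Take the chains of Lemma 2.2 and delete all relations between different chains. Theorem 4.1 and the additivity of $h_\alpha$ under $\times$ give

$$h_\alpha(\mu_P)\le\sum_j\eta_\alpha(s_j+1),\qquad\sum_j(s_j+1)\le X,\tag{10}$$

for $\alpha\in(0,2]\cup\{3,4,\dots\}$. The first inequality is strict unless $P$ is the disjoint union of these chains. The optimization over graphs is thereby reduced to one over integer partitions.

**Theorem 5.1.** *Consider a marginal with maximal flow $X$ of a graph state with equal dimensions and no isolated loop. Then $\mathbb EH(\rho_S)=X\log N-h+o(1)$, where*

$$h\ \le\ \frac X4+\frac1{12}\Big\lfloor\frac X3\Big\rfloor\ \le\ \frac5{18}X.$$

*For every $X\ge2$, a connected graph attains the first bound. Moreover, $h=\frac5{18}X$ if and only if the limit law is the classical product of $X/3$ copies of $\pi^{(2)}$.*

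*Proof.* The function $f(m)=\frac m4+\frac1{12}\lfloor\frac m3\rfloor$ is increasing and superadditive. For $m=2,3,4$, the values $\eta_1(m)=\frac12,\frac56,\frac{13}{12}$ equal $f(m)$. Next, $\eta_1(5)=\frac{77}{60}<f(5)$. Finally, $\eta_1(6)=\frac{29}{20}<\frac64$, so $\eta_1(m)<\frac m4$ for all $m\ge6$. Thus (10) gives $h\le f(X)$.

To attain this bound, write $X$ as a sum of threes and at most one two or four, and use (3).

We have $\eta_1(m)\le\frac5{18}m$, with equality only for $m=3$. So $h=\frac5{18}X$ forces all $s_j=2$ and equality in both parts of (10). Then $P$ is a disjoint union of $X/3$ chains of size two. The converse follows from $\eta_1(3)=\frac56$. ∎

An isolated loop of type R adds $1$ to $X$ and $\frac12$ to $h$, and one of type S or T adds nothing. So this case is also completely described.

### 5.2 Every Fuss–Catalan order is extremal

**Theorem 5.2.** *Let $\alpha\in(0,2]\cup\{3,4,\dots\}$. For graph states with equal dimensions and no isolated loop, the best constant in $h_\alpha(\mu)\le\kappa_\alpha X$ is*

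$$\kappa_\alpha=\max_{s\in\mathbb N}\frac{h_\alpha(\pi^{(s)})}{s+1}.$$

*Every integer $s\ge2$ is the unique maximizer for some $\alpha\in(0,2)$, and $s=1$ is the unique maximizer for $\alpha=6$.*

*Proof.* By (10) and the graphs $\Theta(s)$, the best constant is the supremum of these ratios. Extend $\eta_\alpha$ to real $m\ge1$ by (9), and to $\alpha=1$ by continuity. With $\psi$ the digamma function,

$$\eta_\alpha(1)=0,\qquad\eta_\alpha'(m)=\alpha\int_0^1\psi'\big(m\alpha+1+t(1-\alpha)\big)\,dt.$$

This derivative is positive and strictly decreases to zero. Hence $\eta_\alpha(m)/m$ first increases and then decreases to zero. Its maximizer $m^*(\alpha)$ is the unique zero of the strictly decreasing function $m\eta_\alpha'(m)-\eta_\alpha(m)$, so it is continuous in $\alpha$.

Since $\eta_2(m)=\log m$, we have $m^*(2)=e<3$. As $\alpha\to0$, the ratio $\eta_\alpha'/\alpha$ tends locally uniformly to $\psi(2)-\psi(1)=1$. Thus $(m\eta_\alpha'-\eta_\alpha)/\alpha\to1$ for each $m$, and $m^*(\alpha)\to\infty$. So $m^*$ takes every integer value $s+1\ge3$ on $(0,2)$.

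The sixth moments of $\pi^{(1)}$ and $\pi^{(2)}$ are $132$ and $1428$. Since $132^3>1428^2$, we have $\eta_6(2)/2>\eta_6(3)/3$. Unimodality finishes the proof. ∎

### 5.3 Fixed dimension

The error term in Theorem 5.1 depends on the graph. At order two, the optimal constant $\kappa_2=\frac13\log3$ is valid with no error term.

**Theorem 5.3.** *For equal dimensions, every $N\ge2$ and every graph without an isolated loop,*

$$\mathbb E\operatorname{Tr}\rho_S^2\le3^{X/3}N^{-X},\qquad X\Big(\log N-\frac{\log3}3\Big)\le\mathbb EH(\rho_S)\le X\log N.$$

*In the purity bound, $3^{1/3}$ cannot be replaced by a smaller constant independent of $N$.*

*Proof.* Put $q=1/N$, $\theta=1/(1+q^2)$ and $\lambda=3^{1/3}>1.44$. For $p=2$, the Weingarten function takes the values $1/(d^2-1)$ and $-1/(d(d^2-1))$. Formula (2) becomes

$$N^X\,\mathbb E\operatorname{Tr}\rho_S^2=\sum_\beta q^{F(\beta)-X}\prod_{v\text{ of type R}}\hat w_v(\beta_v),$$

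where $\beta_v\in\{\mathrm{id},\gamma\}$ and

$$\hat w_v(\mathrm{id})=\frac{1-q^{2t_v}}{1-q^{2s_v+2t_v}},\qquad\hat w_v(\gamma)=\frac{1-q^{2s_v}}{1-q^{2s_v+2t_v}}.$$

Both weights lie in $(0,1]$. Moreover, $\hat w_v(\mathrm{id})\le\theta$ if $t_v=1$, and $\hat w_v(\gamma)\le\theta$ if $s_v=1$.

The exponent $F-X$ is a sum of non-negative terms. Each extra path contributes its number of label changes minus one, and each unused edge contributes one if its ends disagree. We may drop any of these terms. We split the type R vertices into four groups, and obtain a factor of at most $\lambda$ for each unit of flow.

*(a) Vertices with $\min(s_v,t_v)\ge2$.* Each carries at least two direct paths and contributes at most $2<\lambda^2$.

*(b) Other vertices with an unused edge to the source or the sink.* Keep one such edge. The vertex contributes at most

$$\max(1+q\theta,\ \theta+q)=1+q\theta\le1.4<\lambda.$$

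*(c) Other vertices lying on an extra path.* Assign each to one such path, as follows. If $t_v\ge2$, a spare source edge of $v$ is used, and we choose that path, on which $v$ comes first. If $s_v\ge2$, we similarly choose a path on which $v$ comes last. Otherwise the choice is arbitrary.

Suppose that $j$ vertices are assigned to a path. Together with it they account for $j+1$ units of flow. All but the first have $t_v=1$, and all but the last have $s_v=1$. Count only the label changes in the sequence formed by the source, these vertices and the sink. Without vertex weights, the sum over labels is

$$Z_j=\sum_i\binom{j+1}{2i+1}q^{2i}=\frac{(1+q)^{j+1}-(1-q)^{j+1}}{2q}.$$

For $j\le1$ it equals $j+1<\lambda^{j+1}$. For $j=2$, the weighted sum is at most $1+2\theta+q^2\theta^2\le3=\lambda^3$.

For $j\ge3$, the weighted sum is at most $\theta^{j-2}Z_j$. The identity $Z_{j+1}=(1+q)Z_j+(1-q)^{j+1}$ shows that $Z_{j+1}/Z_j$ decreases with $j$. Since $Z_2\ge3$ and $\theta Z_3=4$,

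$$\theta^{j-2}Z_j\le4\,(4/3)^{j-3}<\lambda^{j+1}.$$

*(d) The remaining vertices.* They have $s_v=t_v=1$ and two unused bonds to other type R vertices. So they induce disjoint paths and cycles in $\Gamma$, and the cycles have length at least two.

Orient each path, and keep for each of its vertices the bond leaving it in the forward direction. Sum over the labels in that order. Each vertex contributes $\theta(1+q)\le1.4$, whatever the label of its successor. A cycle of length $j\ge2$ contributes

$$\theta^j\big((1+q)^j+(1-q)^j\big)\le(2\theta)^{j/2}<\lambda^j.$$

Sum over group (d) first. The remaining sums factorize, and the product is at most $\lambda^X$. This proves the purity bound.

The lower entropy bound follows from $H(\rho)\ge-\log\operatorname{Tr}\rho^2$ and Jensen's inequality, and the upper one from the rank. Finally, $\Theta(2)$ has $X=3$ and $N^3\,\mathbb E\operatorname{Tr}\rho_S^2\to3$. ∎

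For qubits, each unit of flow therefore yields on average at least $1-\frac13\log_23>0.47$ bits of entanglement, on all such graphs.

### 5.4 Distributions that do not occur

The law $\pi^{(s)}$ exists for every real $s>0$, while the graphs of [2] give integer $s$. One might hope to reach the other orders by varying the ratios $d_e$ and enlarging the graph. Theorem 4.2 excludes this.

**Theorem 5.4.** *For any marginal of any graph state, with arbitrary dimension ratios, let $\delta$ be the fractional part of $m_2$. Then*

$$m_3\ \ge\ \frac{m_2(3m_2-1)}2+\frac{\delta(1-\delta)}2.\tag{11}$$

*Equality is attained for a dense set of values of $m_2\in[1,\infty)$. If $s>0$ is not an integer, no sequence of limit laws $\mu$ of graph states, normalized as in Section 2.2, converges in moments to $\pi^{(s)}$.*

*Proof.* Theorem 4.2 gives $m_2=\sum_jx_j$ and $m_3\ge\frac32m_2^2-\frac12\sum_jx_j^2$. Among numbers in $[0,1]$ with a given sum, the sum of squares is largest when all but one equal $0$ or $1$. Hence

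$$\sum_jx_j^2\le\lfloor m_2\rfloor+\delta^2=m_2-\delta(1-\delta),$$

which proves (11).

For equality take $\Theta(k)$, $k\ge1$. Give the bond at the type T vertex a rational ratio $\ell>1$, and trace out both of its subsystems. Leave the other ratios equal to $1$. The minimal cuts are nested, with $k$ of the $x_j$ equal to $1$ and one equal to $\ell^{-2}$. So (11) is an equality, with $m_2=k+\ell^{-2}$.

The right side of (11) is continuous in $m_2$, so the inequality passes to limits in moments. The law $\pi^{(s)}$ has $m_2=s+1$ and $m_3=\frac12m_2(3m_2-1)$. It therefore violates (11) unless $s$ is an integer. ∎

### 5.5 Series-parallel orders

A poset is *series-parallel* if it is built from single points by disjoint unions and by placing one poset entirely below another. This class includes the exotic example of [2] and the orders solved in [7, 8]. On it we can replace the bound $h\le\log M$ by the best possible one.

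**Theorem 5.5.** *For equal dimensions, if $P$ is series-parallel and there are $M$ minimal cuts, then $h_\alpha(\mu_P)\le\eta_\alpha(M)$ for $0<\alpha<2$. In particular,*

$$h\le\frac12+\frac13+\dots+\frac1M.$$

*Equality holds exactly when $P$ is a chain.*

*Proof.* Put $\Lambda_m=L_{\pi^{(m-1)}}$. The function $y_m(z)=\int(1+zx)^{-1}d\pi^{(m-1)}$ solves the Fuss–Catalan equation $y+zy^m=1$. It is therefore the minimizer in

$$\Lambda_m(z)=\min_{y>0}\big(m\varphi(y)+zy^m\big).\tag{12}$$

The identity holds because both sides vanish at $z=0$ and have derivative $y_m^m=(1-y_m)/z$.

We prove $L_{\mu_P}\ge\Lambda_M$ by induction. A single point gives equality. Suppose that two posets have $m$ and $n$ up-sets, and that their laws satisfy $L_\mu\ge\Lambda_m$ and $L_\nu\ge\Lambda_n$.

*Disjoint union.* It has $mn$ up-sets and law $\mu\times\nu$. Fix $z$, write $y(x)=y_m(zx)$, and define $r\in(0,1)$ by $r^n=\int xy(x)\,d\nu$. By (12) and Jensen's inequality for the probability measure $x\,d\nu$,

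$$L_{\mu\times\nu}(z)\ge\int\Lambda_m(zx)\,d\nu\ge m\int\varphi(y)\,d\nu+zr^{mn}.$$

Put $z'=(1-r)/r^n$, so that $y_n(z')=r$. Since $\varphi(y)+z'xy\ge\log(1+z'x)$,

$$\int\varphi(y)\,d\nu+z'r^n\ge L_\nu(z')\ge\Lambda_n(z')=n\varphi(r)+z'r^n.$$

Thus $L_{\mu\times\nu}(z)\ge mn\,\varphi(r)+zr^{mn}\ge\Lambda_{mn}(z)$.

*One poset below the other.* There are $m+n-1$ up-sets. The two subalgebras are free, so the law is $\mu\boxtimes\nu$. Since $\Lambda_m(z)\sim\log z$ at infinity, neither $\mu$ nor $\nu$ has an atom at zero. Then $\mu\boxtimes\nu$ has none, and the $S$-transforms satisfy $S_{\mu\boxtimes\nu}=S_\mu S_\nu$ on $(-1,0)$ [23].

By the definition of $S_\mu$, the equation $zL_\mu'(z)=u$ has the solution $z=uS_\mu(-u)/(1-u)$. Hence

$$\sup_{z>0}\big(u\log z-L_\mu(z)\big)=\int_0^u\log\frac{tS_\mu(-t)}{1-t}\,dt,\qquad0<u<1.$$

The function $L_\mu$ is convex in $\log z$, and $S_{\pi^{(m-1)}}(-t)=(1-t)^{1-m}$. By Legendre duality, $L_\mu\ge\Lambda_m$ is equivalent to

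$$\int_0^u\log S_\mu(-t)\,dt\le-(m-1)\int_0^u\log(1-t)\,dt\qquad\text{for all }u\in(0,1).$$

Adding these inequalities for $\mu$ and $\nu$ gives $L_{\mu\boxtimes\nu}\ge\Lambda_{m+n-1}$.

Lemma 3.1 now gives the bound, with equality only if $\mu_P=\pi^{(M-1)}$. By Theorem 4.2, this happens exactly for chains. ∎

## 6 Concluding remarks

For equal dimensions and no isolated loop, classical products of Fuss–Catalan laws give the largest entropy correction at fixed flow. For prescribed dimensions of the minimal cuts, nested cuts give the smallest moments. Both statements cover graphs whose limit law is not known explicitly. Theorem 4.1 also gives two-sided estimates for any individual graph, by comparison with series-parallel orders having fewer and more relations.

Three questions are not settled here.

1. Does Theorem 5.5 hold for every poset? Theorem 4.2 covers every poset, but only integer moments.
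2. Is the constant $\frac5{18}$ valid up to an error $\varepsilon(N)X$, with $\varepsilon(N)\to0$ independent of the graph? Theorem 5.3 gives a uniform bound with $\frac13\log3\approx0.366$ in place of $\frac5{18}\approx0.278$.
3. Does Theorem 4.1 extend to non-integer orders $\alpha>2$? The integral representations of Lemma 3.1 do not reach this range.
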